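# Robust newsvendor problems: how many moments determine the optimal order?

Claude

*Autonomous unpublished manuscript*

**Abstract** When demand is integer-valued, finitely many moments can determine the optimal order exactly, so that the minimax regret is zero. We find how many are needed when the moments are those of a Poisson distribution, a negative binomial distribution, or a binomial distribution with success probability bounded below and away from 1/2. If the mean is $\mu$, the variance is $\sigma^2$ and the unique optimal order is $q$, the number is $2\mu+(2\sigma^2/\mu-1)q$, up to an error of cube-root type that grows as the critical ratio approaches a tie. For Poisson demand with large mean $\lambda$ and a fixed critical ratio away from ties, about $3\lambda$ moments are necessary and sufficient. In the same setting, the continuous model never reaches zero regret, and it needs about $8\lambda$ moments to bring the regret below order $\lambda^{-1/2}$.

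**Keywords** Discrete moment · Newsvendor problems · Minimax regret · Discrete demand · Orthogonal polynomials

## 1 Introduction

A newsvendor who knows the demand distribution orders its critical fractile. If she knows only some moments, she has to choose one order for all the distributions that share them. Scarf (1958) proposed to maximize the worst-case profit (see also Gallego and Moon 1993). Perakis and Roels (2008) minimize the worst-case regret, which measures how much the missing distributional information can be worth.

Ninh et al. (2019) formulated both approaches for discrete demand, using the discrete moment problems (DMPs) of Prékopa (1990), and derived bounds from two moments. Their formulation opens a possibility that they do not pursue. The critical fractile of an integer-valued demand usually does not move when the probabilities change a little. Hence finitely many moments may leave the distribution undetermined and yet determine the optimal order. Further information is then worth nothing. How many moments does this take?

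The closest earlier results concern related questions. The Chebyshev–Markov–Stieltjes inequalities bound a distribution function from its moments (Krein and Nudelman 1977). Benjamini et al. (2012) applied this continuous theory to binomial moments. Peled et al. (2011) compared the discrete and continuous bounds on the probability of the largest value, when the number of binomial moments is at most a small multiple of the variance. For Poisson moments and the value zero, a model problem of sieve theory asks how many moments force $P(X=0)>0$. The answer is asymptotic to $2\lambda$ (Selberg 1991; Brady 2017). In the opposite direction, Cristi et al. (2026) show that for some distributions even the full moment sequence does not locate the optimal order. To our knowledge, the threshold for determining a fractile has not been found before.

The goal of this paper is to find it for the Poisson, negative binomial and binomial families, the last with success probability less than $1/2$. Theorem 1 locates the threshold at
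$$2\mu+(2\sigma^2/\mu-1)q,$$
with an error bound that is valid at every fractile with a unique optimal order. For a fixed critical ratio away from ties, a fixed ratio $\sigma^2/\mu$ and a large mean, the threshold is asymptotically *the mean plus twice the variance*. Theorem 2 measures the effect of discreteness for Poisson demand in this regime. The regret falls from order at least $\lambda^{-1/2}$ to zero at $3\lambda$ moments in the discrete model, and to an exponentially small positive value at $8\lambda$ moments in the continuous model.

For sufficiency we use dual polynomials that are products of a Bonferroni-type factor and a square, as in Selberg's lower bound sieve, and we compute their error exactly. For necessity we construct moment-preserving perturbations by Fourier analysis.

Section 2 sets up the model. Section 3 derives the moment bounds and the threshold. Section 4 compares the discrete and continuous models, and Sect. 5 lists open questions.

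## 2 Model and preliminaries

### 2.1 Demand distributions and their moment problems

The true demand $X$ has probabilities $w_j$ and distribution function $F$. We assume that it belongs to the family of Katz (1965),
$$w_{j+1}=\frac{a+bj}{j+1}\,w_j,\qquad a>0,\quad -1<b<1, \tag{1}$$
where $N=-a/b$ is an integer if $b<0$. The case $b=0$ is Poisson with mean $\lambda=a$. The case $b>0$ is negative binomial. The case $b<0$ is binomial with $N$ trials and success probability $|b|/(1+|b|)<1/2$. With $D=1/(1-b)>1/2$, we have $\mu=Da$ and $\sigma^2=D\mu$. The symbol $E$ always refers to $w$.

Write $(z)_n=z(z-1)\cdots(z-n+1)$ and $[A]_n=A(A+b)\cdots(A+(n-1)b)$, so that $w_j=w_0[a]_j/j!$. Let
$$G_A(z)=\sum_{j\ge0}\frac{[A]_j}{j!}z^j=(1-bz)^{-A/b},$$
read as $e^{Az}$ if $b=0$. This function is analytic and nonzero for $|z|<1/|b|$, and
$$G_A(z)=(1-bz)G_{A+b}(z),\qquad \sum_{j\ge0}(j)_n\frac{[A]_j}{j!}z^j=[A]_nz^nG_{A+bn}(z). \tag{2}$$

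The newsvendor does not know (1). She knows the first $m\ge1$ moments, and she knows that demand is a nonnegative integer. Her ambiguity set is the feasible set of a DMP:
$$\mathcal X_m=\Big\{x=(x_j)_{j\ge0}:\ x_j\ge0,\ \ \sum_j j^nx_j=E[X^n],\ n=0,\dots,m\Big\}.$$
Its continuous counterpart $\overline{\mathcal X}_m$ consists of all distributions on $[0,\infty)$ with these moments.

### 2.2 Minimax regret

Let $p$ be the unit price, $c$ the unit cost, and $\beta=c/p\in(0,1)$. Under a distribution $\nu$ with distribution function $F_\nu$, an order $y\ge0$ earns
$$\Pi_\nu(y)=p\int\min(u,y)\,d\nu(u)-cy=p\int_0^y\big(1-\beta-F_\nu(u)\big)\,du. \tag{3}$$
The minimax regret is
$$\rho_m=\min_{y\ge0}\ \sup_{x\in\mathcal X_m}\Big\{\max_{z\ge0}\Pi_x(z)-\Pi_x(y)\Big\}.$$
The minimum is attained because the supremum is Lipschitz in $y$ and tends to infinity with $y$. We define $\bar\rho_m$ in the same way from $\overline{\mathcal X}_m$. Both sequences are nonincreasing. Our object is
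$$m^*=\min\{m\ge1:\rho_m=0\}.$$

Let $q$ be the least integer with $F(q)\ge1-\beta$. We measure the distance from a tie by
$$\gamma=\frac{\min\{F(q)-(1-\beta),\ (1-\beta)-F(q-1)\}}{w_q}\in[0,1/2].$$
*We assume throughout that $\gamma>0$*, that is, $q$ is the only optimal order for $w$. This excludes countably many values of $\beta$. If $\beta$ is drawn uniformly from $(0,1)$, then $\gamma$ is uniform on $(0,1/2)$, so it is typically not small. By (3),
$$\rho_m=0\iff F_x(q-1)\le1-\beta\le F_x(q)\ \text{ for all }x\in\mathcal X_m. \tag{4}$$

Finally, put
$$\Lambda=a+bq\ge0,\qquad T=q+2D\Lambda=2\mu+(2\sigma^2/\mu-1)q.$$

## 3 Exact decisions from discrete moments

### 3.1 Bounds on the distribution function

We first construct dual feasible solutions for the two DMPs in (4).

**Lemma 1** *Let $t\ge2$ be even, let $k\ge1$ be an integer, and put $r=q+t$. Suppose that $A=a+b(r+k)\ge0$. Define $g(u)=(1+u)^kG_A(-u)$ and*
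$$\omega=\frac{\int_0^1u^{t-1}g(-u)\,du}{\int_0^Uu^{t-1}g(u)\,du},$$
*where $U=\infty$ if $b\ge0$ and $U=1/|b|$ if $b<0$. If $m\ge r-1+2k$, then every $x\in\mathcal X_m$ satisfies*
$$F_x(q)\ge F(q)-\omega w_q,\qquad F_x(q-1)\le F(q-1)+\omega w_q.$$

*Proof* Let $v_j=[a+br]_j/j!$. These weights are nonnegative, and they are positive for $j\le k$ because $A\ge0$. Define
$$Q(z)=\sum_{n=0}^k\binom kn\frac{(b-1)^n(z)_n}{[a+br]_n}.$$
By (2) and the identity $1-u=(1-bu)+(b-1)u$,
$$\sum_jv_jQ(j)u^j=\sum_{n=0}^k\binom kn(b-1)^nu^nG_{a+b(r+n)}(u)=(1-u)^kG_A(u). \tag{5}$$
The right side vanishes to order $k$ at $u=1$. Thus $Q$ is the orthogonal polynomial of degree $k$ for the weights $v_j$ (a Charlier, Meixner or Krawtchouk polynomial). In particular, its zeros are real and positive (Szegő 1975, Sect. 3.3).

For $y\in\{q-1,q\}$ with $y\ge0$, put
$$h_y(z)=Q(z-r)^2\prod_{j=y+1}^{r-1}(j-z).$$
Let $R_y$ be the polynomial of degree at most $y$ that interpolates $1/h_y$ at $0,\dots,y$, and set $P_y=h_yR_y$. Also set $P_{-1}=0$. Then $\deg P_y\le r-1+2k$, and $P_y(j)=\mathbf 1\{j\le y\}$ for $j=0,\dots,r-1$.

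The function $1/h_y$ is a positive multiple of a product of factors $1/(\zeta-z)$ with $\zeta>y$. All its derivatives are therefore nonnegative on $[0,y]$. By Newton's formula, $R_y$ is a nonnegative combination of the polynomials $(z)_n$, so it is nonnegative at nonnegative integers. Since $t$ is even, $h_q\le0\le h_{q-1}$ on $[r,\infty)$. Consequently
$$P_q(j)\le\mathbf 1\{j\le q\},\qquad P_{q-1}(j)\ge\mathbf 1\{j\le q-1\}\qquad(j=0,1,\dots).$$
It follows that $F_x(q)\ge E[P_q(X)]$ and $F_x(q-1)\le E[P_{q-1}(X)]$. The two gaps $F(q)-E[P_q(X)]$ and $E[P_{q-1}(X)]-F(q-1)$ are nonnegative, so it suffices to show that their sum $S$ equals $\omega w_q$.

The interpolation conditions give
$$P_q(z)-P_{q-1}(z)=-\frac{(z)_r\,Q(z-r)^2}{(z-q)\,q!\,(t-1)!\,Q(-t)^2}.$$
Moreover, $(j+r)_rw_{j+r}=q!\,w_q[\Lambda]_tv_j$. Hence
$$S=\frac{w_q[\Lambda]_t}{(t-1)!\,Q(-t)^2}\sum_j\frac{v_jQ(j)^2}{j+t}=\frac{w_q[\Lambda]_t}{(t-1)!\,Q(-t)}\sum_j\frac{v_jQ(j)}{j+t}.$$
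The second equality holds because $(Q(z)-Q(-t))/(z+t)$ has degree less than $k$. By (5), the last sum is $\int_0^1u^{t-1}g(-u)\,du$.

Finally, the beta integral (the gamma integral if $b=0$) gives
$$\int_0^Uu^{t+n-1}G_{a+b(r+n)}(-u)\,du=\frac{(t+n-1)!}{[\Lambda]_t\,[a+br]_n}.$$
Replace $u$ by $-u$ in the second equality of (5) and integrate against $u^{t-1}$. This yields $\int_0^Uu^{t-1}g(u)\,du=(t-1)!\,Q(-t)/[\Lambda]_t$. Thus $S=\omega w_q$. □

For example, take Poisson demand with mean 1, and $q=1$, $t=2$, $k=1$. Then $\omega=1-e/3$. Four moments therefore give zero regret for every $\beta\in[0.30,0.59]$.

**Lemma 2** *In Lemma 1, if $k=\lceil D(\Lambda+2t)\rceil$, then*
$$\omega\le2\exp\Big(-\frac{t^{3/2}}{2\sqrt{\Lambda+4t}}\Big).$$

*Proof* Put $K=(1-b)k$. Then $\Lambda+2t\le K\le\Lambda+4t$ and $k-A=K-\Lambda-bt\ge t$. On $[0,1)$,
$$\frac{d}{du}\log\frac{g(u)}{g(-u)}=\frac{2k}{1-u^2}-\frac{2A}{1-b^2u^2}\ge2t,$$
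so $g(-u)\le e^{-2tu}g(u)$. On $[0,1/2]$,
$$\frac{g'(u)}{g(u)}=\frac k{1+u}-\frac A{1+bu}\ge-\frac{Ku}{(1+u)(1+bu)}\ge-\frac43Ku.$$
Let $u_0=\sqrt{t/(8K)}\le1/4$. For $0\le u\le u_0$, the last inequality gives $g(2u)\ge e^{-2Ku^2}g(u)\ge e^{-t/4}g(u)$. Therefore
$$\int_0^Uu^{t-1}g(u)\,du\ge2^t\int_0^{u_0}u^{t-1}g(2u)\,du\ge2^te^{-t/4}\int_0^{u_0}u^{t-1}g(u)\,du.$$
Splitting the numerator of $\omega$ at $u_0$, we obtain $\omega\le2^{-t}e^{t/4}+e^{-2tu_0}$. Since $K\ge2t$, each term is at most $\exp(-t^{3/2}/(2\sqrt K))$. □

### 3.2 Perturbations that preserve the moments

We now turn to the primal problem. We seek feasible solutions $x_j=w_j(1+s_j)$ with $|s_j|\le1$.

**Lemma 3** *Let $M=a+bm$, and let $H$ be analytic in a neighborhood of the closed unit disc. Define $(s_j)_{j\in\mathbb Z}$ by*
$$\Phi(z)=z^{m+1}H(z)\frac{G_M(z)}{G_M(1/z)}=\sum_{j\in\mathbb Z}s_jz^j,\qquad|z|=1.$$
*Then $\sum_{j\ge0}P(j)w_js_j=0$ for every polynomial $P$ of degree at most $m$.*

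*Proof* For $n\le m$, (2) gives
$$\sum_j(j)_nw_jz^j=w_0[a]_nz^n(1-bz)^{m-n}G_M(z).$$
Hence $\sum_jP(j)w_jz^j=R(z)G_M(z)$ for a polynomial $R$ of degree at most $m$. By Parseval's formula, the sum in the lemma is the mean over the unit circle of
$$R(1/z)G_M(1/z)\Phi(z)=z^{m+1}R(1/z)H(z)G_M(z).$$
This function is analytic on the closed disc and vanishes at the origin, so its mean is zero. □

The factor $G_M(z)/G_M(1/z)$ has modulus one on the circle. This lets us control where $|s_j|$ is largest.

**Lemma 4** *Let $b\ge-b_0$, where $0<b_0<1$. Put*
$$n_0=m+1-\frac{2M}{1+b},\qquad\Lambda'=\frac{(1-b)M}{1+b}.$$
*Let $\ell\ge2$ satisfy $\ell^3\ge|\Lambda'|$, and take $H(z)=(1-bz)^2/(\ell+(\ell-1)z)^4$ in Lemma 3. Then $s$ is real and nonzero. Every maximizer of $|s_j|$ satisfies $|j-n_0|\le C_0\ell$, where $C_0\ge1$ depends only on $b_0$.*

*Proof* Below, $C$ denotes constants that depend only on $b_0$. The $s_j$ are real because $\Phi(\bar z)=\overline{\Phi(z)}$. Write $z=-e^{i\theta}$ with $|\theta|\le\pi$. Then
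$$|\ell+(\ell-1)z|^2=1+2\ell(\ell-1)(1-\cos\theta),$$
which is within absolute constant factors of $(1+\ell|\theta|)^2$. Thus
$$|H(z)|\le\frac{C|1-bz|^2}{(1+\ell|\theta|)^4},\qquad|H'(z)|\le\frac{C\ell}{(1+\ell|\theta|)^4}.$$
For $|\theta|\le1/\ell$ we have $|1-bz|\ge1-b_0$, and so $|H(z)|\ge1/C$. Parseval's formula gives
$$\sum_js_j^2\ge\frac1{C\ell}. \tag{6}$$

The numbers $(j-n_0)s_j$ are the coefficients of $z\Phi'-n_0\Phi$. On the circle this function has modulus $|zH'+VH|$, where
$$V=\frac{2M}{1+b}+2M\operatorname{Re}\frac z{1-bz}=\frac{2\Lambda'(1-\cos\theta)}{|1-bz|^2}.$$
Since $|\Lambda'|\le\ell^3$, we get $|zH'+VH|\le C\ell(1+\ell|\theta|)^{-2}$. Taking the $L^1$ and $L^2$ norms of this bound yields
$$\sup_j|j-n_0||s_j|\le C,\qquad\sum_j(j-n_0)^2s_j^2\le C\ell. \tag{7}$$

By (6) and the second inequality in (7), at least half of $\sum s_j^2$ comes from the indices with $|j-n_0|\le C\ell$, for a sufficiently large $C$. Hence $\max_j|s_j|\ge1/(C\ell)$. The first inequality in (7) now proves the claim. □

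### 3.3 The number of moments needed

**Theorem 1** *Let the demand satisfy (1) with $b\ge-b_0$, where $0<b_0<1$. Suppose that $\gamma>0$, and put $L=\log(2/\gamma)$. Then*
$$T-C\,D\,(1+\Lambda)^{1/3}\ \le\ m^*\ \le\ T+D\big(12\Lambda^{1/3}L^{2/3}+50L\big),$$
*where $T=2\mu+(2\sigma^2/\mu-1)q$ and $C$ depends only on $b_0$. For binomial demand, the same bounds hold if the range $\{0,\dots,N\}$ is also known.*

*Proof* *Upper bound.* Let $t$ be the least even integer with $t\ge2\Lambda^{1/3}L^{2/3}+6L$. Put $k=\lceil D(\Lambda+2t)\rceil$ and $m=q+t-1+2k$. Since $D>1/2$ and $L>1$,
$$m\le T+D(6t+2)\le T+D\big(12\Lambda^{1/3}L^{2/3}+50L\big).$$
We show that $\rho_m=0$.

- Case 1: $b<0$ and $m>N$. Every $x\in\mathcal X_m$ has $\sum_j(j)_{N+1}x_j=0$, so it is supported on $\{0,\dots,N\}$. Its moments then force $x=w$.
- Case 2: $b\ge0$, or $b<0$ and $m\le N$. In the latter situation $q+t+k\le N$, so in both we have $A\ge0$. The choice of $t$ gives $t^3/2\ge4L^2\Lambda$ and $t^3/2\ge16L^2t$. Hence Lemma 2 gives $\omega\le2e^{-L}=\gamma$. Lemma 1 and (4) imply $\rho_m=0$.

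*Lower bound.* Put $\ell=C_1(1+\Lambda)^{1/3}$ and $m=\lfloor T-8C_0D\ell\rfloor$, with $C_1\ge2$ chosen below. We may assume $m\ge1$, and it suffices to show that $\rho_m>0$. Direct substitution gives
$$q-n_0=\frac{T-m}{D(1+b)}-1,\qquad\Lambda'=\Lambda-\frac{b(T-m)}{D(1+b)}.$$
Therefore $q-n_0\ge C_0\ell$ and $|\Lambda'|\le\Lambda+(8C_0\ell+2)/(1-b_0)$. Choose $C_1$, depending only on $b_0$, so that the last expression is at most $\ell^3$.

Take $s$ from Lemma 4, and let $j^*$ maximize $|s_j|$. Then $d=q-j^*\ge0$. Lemma 3, applied to $z^dH(z)$, shows that
$$x_j=w_j\Big(1-\frac{s_{j-d}}{s_{j^*}}\Big)$$
defines a member of $\mathcal X_m$. It satisfies $x_q=0$ and $0\le x_j\le2w_j$.

By Lemma 4, $x$ vanishes at no more than $2C_0\ell+1$ points of the support of $w$. Hence $x$ has at least $m+2$ support points. This is clear for $b\ge0$. For $b<0$ it follows from
$$T=q+\frac{2|b|}{1+|b|}(N-q)\le N,\qquad T-m\ge4C_0\ell.$$

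Suppose that $\rho_m=0$. By (4), every $x'\in\mathcal X_m$ with $x'_q=0$ has $F_{x'}(q)=1-\beta$. In particular, $x$ has mass on both sides of $q$. Choose a set $B$ of $m+2$ support points of $x$ that meets both sides, and put
$$e_j=\prod_{l\in B\setminus\{j\}}(j-l)^{-1}\quad(j\in B),\qquad e_j=0\quad(j\notin B).$$
A function $f$ satisfies $\sum e_jf(j)=0$ exactly when it agrees on $B$ with a polynomial of degree at most $m$. Thus $x+\eta e\in\mathcal X_m$ for small $|\eta|$, and this distribution has no mass at $q$. It follows that $\sum_{j\le q}e_j=0$.

So a polynomial of degree at most $m$ agrees with $\mathbf 1\{j\le q\}$ on $B$. It is not constant, yet by Rolle's theorem its derivative has at least $m$ zeros. This is a contradiction.

Knowing the range only shrinks the ambiguity set, and the distributions used for the lower bound are supported within the support of $w$. This proves the last assertion. □

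For fixed $\beta$, Chebyshev's inequality gives $q=\mu+O(\sigma)$. We obtain the following consequence.

**Corollary 1** *Fix $b\in(-1,1)$ and $\beta\in(0,1)$. If $\mu\to\infty$ with $\log(1/\gamma)=o(\mu)$, then $m^*=(1+o(1))(\mu+2\sigma^2)$.*

**Table 1** The threshold of Theorem 1, for $\gamma$ bounded away from zero

| Demand | $T$ | Bound on $\lvert m^*-T\rvert$ |
|---|---|---|
| Poisson, mean $\lambda$ | $q+2\lambda$ | $O((1+\lambda)^{1/3})$ |
| Binomial, $N$ trials, fixed success probability $\alpha<1/2$ | $q+2\alpha(N-q)$ | $O((1+N-q)^{1/3})$ |
| Geometric, mean $\mu$ | $q+2\mu(q+1)$ | $O((1+\mu)(1+q)^{1/3})$ |

The exponent $1/3$ cannot be lowered. For Poisson demand, Lemma 3 with $H=1$ gives the Bessel coefficients $s_j=J_{j-m-1}(2\lambda)$. We use two known facts:

- $|J_n(u)|\le0.786\,u^{-1/3}$ for all integers $n$ and all $u>0$ (Landau 2000).
- $J_n(n-(n/2)^{1/3})\sim(2/n)^{1/3}\mathrm{Ai}(1)$ as $n\to\infty$, where $\mathrm{Ai}(1)>0.135$ (Olver et al. 2010, Eq. 10.19.8).

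Take $n$ large, $2\lambda=n-(n/2)^{1/3}$, any $q$, and $m=q+n-1$. After rescaling, $|s_j|\le1$ for all $j$ and $|s_q|>1/5$. The distributions $w_j(1\pm s_j)$ then move one of $F(q)$ and $F(q-1)$ by more than $w_q/10$ in both directions. So for one of the two values of $\beta$ with fractile $q$ and $\gamma=1/10$, we have $m^*\ge q+n>T+\lambda^{1/3}$.

## 4 Comparison with the continuous model

In this section demand is Poisson with mean $\lambda\to\infty$, and $\beta$ is fixed, so $q=\lambda+O(\sqrt\lambda)$. Put $w(z)=e^{-\lambda}\lambda^z/\Gamma(z+1)$. By Stirling's formula, $|w(z)|$ is of exact order $\lambda^{-1/2}$ for complex $z=\lambda+O(\sqrt\lambda)$. An order that is wrong by one unit thus costs $O(p/\sqrt\lambda)$, which is the natural scale for the regret.

**Lemma 5** *Let $q\ge1$ and $0<\eta\le1$. Suppose that an ambiguity set contains $w$ and a distribution $\nu$ such that either $F_\nu\le1-\beta-\eta w_q$ on $(q,q+\eta)$, or $F_\nu\ge1-\beta+\eta w_q$ on $(q-\eta,q)$. Then its minimax regret is at least $p\gamma\eta^2w_q/2$.*

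*Proof* Consider the first case. By (3), an order $y\ge q+\eta/2$ has regret at least $p\gamma\eta w_q/2$ under $w$. An order $y\le q+\eta/2$ has regret at least $p\eta^2w_q/2$ under $\nu$. The second case is symmetric. □

Let $\phi_n$ be the Charlier polynomials, orthonormal for $w$. They satisfy (Szegő 1975, Sect. 2.81)
$$\sum_n\sqrt{\lambda^n/n!}\;\phi_n(z)v^n=e^{-\lambda v}(1+v)^z, \tag{8}$$
$$z\phi_n=\sqrt{\lambda(n+1)}\,\phi_{n+1}+(n+\lambda)\phi_n+\sqrt{\lambda n}\,\phi_{n-1}. \tag{9}$$
The next lemma says that, below degree $4\lambda$, they oscillate near $\lambda$ with frequency less than $\pi$. This agrees with the known picture of bands and saturated regions for discrete orthogonal polynomials (see Baik et al. 2007). We prove the bound that we need directly.

**Lemma 6** *Fix $R_0\in(1,2)$ and $B>0$. There are $\theta_1\in(0,\pi)$ and $C$ such that, for large $\lambda$,*
$$|\phi_n(\xi+iy)|\le C\lambda^{1/4}e^{\theta_1|y|}$$
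*whenever $n\le R_0^2\lambda$, $|\xi-\lambda|\le B\sqrt\lambda$ and $|y|\le\lambda^{1/4}$.*

*Proof* Let $n\ge1$, $z=\xi+iy$ and $R=\sqrt{n/\lambda}$. By (8), $\phi_n(z)$ is the integral of
$$W(v)=\sqrt{n!/\lambda^n}\;e^{-\lambda v}(1+v)^zv^{-n}$$
against $dv/(2\pi iv)$. The contour is the circle $|v|=R$, together with both sides of the cut $[-R,-1]$ if $R>1$.

On the circle, put $\varrho=|1+v|$, so that $\operatorname{Re}v=(\varrho^2-1-R^2)/2$. Using $n!\le e\sqrt n(n/e)^n$ and $\log\varrho\le\varrho-1$, we get
$$|W(v)|\le2n^{1/4}\exp\Big(\tfrac\lambda2(1-\varrho^2)+\xi\log\varrho+|y\arg(1+v)|\Big)\le2n^{1/4}\exp\Big(B^2-\tfrac\lambda4(\varrho-1)^2+|y\arg(1+v)|\Big).$$
The compact set $\{|v|\le R_0,\ |\varrho-1|\le1-R_0/2\}$ avoids $(-\infty,-1]$. On it, therefore, $|\arg(1+v)|\le\theta_1$ for some $\theta_1<\pi$. On the rest of the circle the exponent is at most $B^2$ for large $\lambda$.

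On the cut $v=-u$, the logarithmic derivative of $|W|$ with respect to $u$ is
$$\lambda+\frac\xi{u-1}-\frac nu\ge\frac{4\min(\lambda,\xi)-n}u>0,$$
because $u^2/(u-1)\ge4$. So on each side of the cut, $|W|$ is bounded by its value at the endpoint on the circle. □

**Theorem 2** *Let demand be Poisson with mean $\lambda$, and fix $\beta,\varepsilon\in(0,1)$. There is $\kappa=\kappa(\beta,\varepsilon)>0$ such that the following hold for all sufficiently large $\lambda$ with $\gamma>0$.*

*Discrete model*

- *(i) If $m\le(3-\varepsilon)\lambda$, then $\rho_m\ge\kappa p\gamma/\sqrt\lambda$.*
- *(ii) If $m\ge(3+\varepsilon)\lambda$ and $\gamma\ge e^{-\kappa\lambda}$, then $\rho_m=0$.*

*Continuous model*

- *(iii) If $m\le(8-\varepsilon)\lambda$, then $\bar\rho_m\ge\kappa p\gamma/\sqrt\lambda$.*
- *(iv) If $m\ge(8+\varepsilon)\lambda$, then $0<\bar\rho_m\le pe^{-\kappa\lambda}$.*

*Proof* Part (ii) follows from Theorem 1 when $\kappa$ is small. In the other parts, constants depend only on $\beta$ and $\varepsilon$.

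*Part (i).* Choose $\theta_0\in(\pi/2,\pi)$ with $\cos\theta_0=-1+\varepsilon/4$. Put $j_0=\lfloor q-2\lambda\cos\theta_0\rfloor$ and $n=\lceil\lambda^{3/4}\rceil$. Then $j_0-n>m$ for large $\lambda$. The Fejér kernel $K_n(\theta)=\sum_{|l|<n}(1-|l|/n)e^{il\theta}$ is nonnegative, has mean one, and is $O(1/(n\theta^2))$ on $[-\pi,\pi]$. The numbers
$$s_j=\frac1{2\pi}\int_{\theta_0-\pi}^{\theta_0+\pi}K_n(\theta-\theta_0)\,e^{i(j_0-j)\theta+2i\lambda\sin\theta}\,d\theta$$
have the form required in Lemma 3, with $H$ a polynomial, and $|s_j|\le1$.

Let $y\in\{q-1,q\}$, and set $w_j=0$ for $j<0$. The second differences $w_j-2w_{j-1}+w_{j-2}=\sqrt2\,w_j\phi_2(j)/\lambda$ have absolute sum at most $\sqrt2/\lambda$. Two summations by parts give
$$\sum_{j\le y}w_je^{-ij\theta}=\frac{w_ye^{-iy\theta}}{1-e^{i\theta}}+O(1/\lambda)\qquad(|\theta-\theta_0|\le1).$$
For every $\theta$, the left side has modulus at most one.

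Insert these estimates into the integral for $\sum_{j\le y}w_js_j$. The range $|\theta-\theta_0|>1$ contributes $O(\lambda^{-3/4})$. The range $\lambda^{-2/3}<|\theta-\theta_0|\le1$ contributes $O(\lambda^{-1/2-1/12})$. On the remaining range the kernel has mass $1-o(1)$, and the phase $(j_0-y)\theta+2\lambda\sin\theta$ varies by $O(\lambda^{-1/3})$. Hence
$$\Big|\sum_{j\le y}w_js_j\Big|=\frac{(1+o(1))w_q}{2\sin(\theta_0/2)}\ge\Big(\frac12+\eta\Big)w_q$$
for some $\eta=\eta(\varepsilon)\in(0,1)$.

For $|\zeta|=1$, the distribution $w_j(1+\operatorname{Re}\zeta s_j)$ belongs to $\mathcal X_m$. By choosing $\zeta$, we can move $F(y)$ in either direction by at least $(1/2+\eta)w_q$. One of $F(q-1)$ and $F(q)$ is within $w_q/2$ of $1-\beta$, so Lemma 5 applies.

*Part (iii).* We move the mass near $q$ onto a shifted lattice and then repair the moments. Let $\tau\in\{1/4,3/4\}$, $h=\lfloor\sqrt\lambda\rfloor$, $I=[q-h-\frac12,q+h+\frac12]$ and $f(z)=w(z)e^{-(z-q)^2/\sqrt\lambda}$. Writing $\mathbf e_u$ for the unit mass at $u$, put
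$$\nu_1=w-\sum_{u\in\mathbb Z\cap I}f(u)\mathbf e_u+\sum_{u\in(\tau+\mathbb Z)\cap I}f(u)\mathbf e_u.$$
This is a nonnegative measure with no mass at $q$. For a polynomial $P$, the residue theorem gives
$$\int P\,d\nu_1-E[P(X)]=\frac1{2i}\oint P(z)f(z)\big(\cot\pi(z-\tau)-\cot\pi z\big)\,dz, \tag{10}$$
where the contour bounds the rectangle $\operatorname{Re}z\in I$, $|\operatorname{Im}z|\le\lambda^{1/4}$. On the contour, the difference of cotangents is $O(e^{-2\pi|\operatorname{Im}z|})$. Also, $f=O(1)$ on the horizontal sides and $f=O(e^{-\sqrt\lambda})$ on the vertical sides.

Let $k=\lfloor m/2\rfloor\le(4-\varepsilon/2)\lambda$, and let $Q\ne0$ be a real polynomial of degree at most $k$. Expanding $Q$ in the $\phi_n$ and using Lemma 6 with the Cauchy–Schwarz inequality, we find that $P=Q^2$ satisfies
$$|P(z)|\le C\lambda^{3/2}e^{2\theta_1|\operatorname{Im}z|}E[P(X)]$$
on the contour. The same bound holds for $P(z)=zQ(z)^2$: expand $Q(\cdot+1)$ and use $E[XQ(X)^2]=\lambda E[Q(X+1)^2]$. Since $\theta_1<\pi$, (10) gives, for both kinds of $P$ and large $\lambda$,
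$$\Big|\int P\,d\nu_1-E[P(X)]\Big|\le\lambda^{-1}E[P(X)].$$

Thus the functional $\mathcal L(P)=E[P(X)]-(1-\lambda^{-1})\int P\,d\nu_1$ is strictly positive on all such $Q^2$ and $zQ^2$. By the truncated Stieltjes theorem, a functional with this property is represented, in degrees up to $2k+1$, by a nonnegative measure $\nu_2$ on $[0,\infty)$ (see Curto and Fialkow 1991). Its mass is $\mathcal L(1)\le2/\lambda$. Hence $\nu=(1-\lambda^{-1})\nu_1+\nu_2$ belongs to $\overline{\mathcal X}_m$.

It remains to evaluate $F_\nu$ near $q$. Cauchy's estimates give $w'=O(\lambda^{-1})$ and $w''=O(\lambda^{-3/2})$ on $I$, so $\int_I|f''|=O(\lambda^{-3/4})$. Moreover,
$$f(j+\tau)-f(j)=\tau\big(f(j+1)-f(j)\big)+O\Big(\int_j^{j+1}|f''|\Big).$$
Therefore, for $|y-q|<1/4$,
$$F_\nu(y)=F(q-1)+\sum_{j=q-h}^{q-1}\big(f(j+\tau)-f(j)\big)+O(\lambda^{-1})=F(q-1)+(\tau+o(1))w_q.$$
Take $\tau=1/4$ if $1-\beta\ge F(q-1)+w_q/2$, and $\tau=3/4$ otherwise. Lemma 5 applies with $\eta=1/5$.

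*Part (iv).* For positivity, fix $m$ and $\lambda$, and move the atom of $w$ at $q$ to $q+\eta$. Restore the moments by changing the probabilities of $m+1$ fixed integers larger than $q$. The changes solve a Vandermonde system and tend to zero with $\eta$. For small $\eta>0$ we obtain a member of $\overline{\mathcal X}_m$ whose only optimal order is $q+\eta$. Hence $\bar\rho_m>0$ for every $m$.

For the upper bound we may take $m=\lceil(8+\varepsilon)\lambda\rceil$. Put $k=\lfloor m/2\rfloor-1$. By (8), with $v=e^{i\theta}-1$,
$$c_n(\theta):=E[e^{i\theta X}\phi_n(X)]=e^{\lambda v}(\sqrt\lambda\,v)^n/\sqrt{n!}.$$
So $|c_n|^2$ is the probability of $n$ under a Poisson law with mean $\lambda|v|^2\le4\lambda$. For $n\in\{k,k+1\}$ it is exponentially small in $\lambda$, uniformly in $\theta$.

Let $S_\theta=\sum_{n\le k}c_n(\theta)\phi_n$. Then $S_0=1$, and (9) gives
$$\partial_\theta S_\theta(u)-iuS_\theta(u)=i\sqrt{\lambda(k+1)}\,\big(c_{k+1}\phi_k(u)-c_k\phi_{k+1}(u)\big).$$
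Let $\nu\in\overline{\mathcal X}_m$. Since $2k+2\le m$, both $\phi_k$ and $\phi_{k+1}$ have norm one in $L^2(\nu)$. Multiplying by $e^{-i\theta u}$ and integrating in $\theta$, we get
$$\int|S_\theta(u)-e^{i\theta u}|\,d\nu(u)\le\delta|\theta|,\qquad\delta=e^{-\kappa_1\lambda},$$
for some $\kappa_1>0$. Also $\int S_\theta\,d\nu=c_0(\theta)=E[e^{i\theta X}]$. As $\nu$ and $w$ have the same mean and the same variance $\lambda$, their characteristic functions differ by at most $\min\{\lambda\theta^2,\delta|\theta|,2\}$.

Now use the identities
$$\min(u,y)=\frac{u+y-|u-y|}2,\qquad|u|=\frac2\pi\int_0^\infty\frac{1-\cos\theta u}{\theta^2}\,d\theta,$$
and split the integral at $\delta$ and $1/\delta$. For every $y\ge0$ this gives
$$|\Pi_\nu(y)-\Pi_w(y)|\le\frac{p\,\delta}\pi\big(\lambda+2\log(1/\delta)+2\big).$$
The regret of the order $q$ under $\nu$ is at most twice this bound. □

## 5 Discussion

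For the demands in (1), and away from ties, the optimal order is determined by about $2\mu+(2\sigma^2/\mu-1)q$ moments. For Poisson demand with a large mean, Theorem 2 exhibits a range, from about $3\lambda$ to about $8\lambda$ moments, in which the two models differ sharply. In that range a newsvendor who uses integrality has no regret. One who ignores it can guarantee no better than a constant fraction of the cost of misordering by one unit.

Several questions remain open. First, the continuous threshold is proved only for Poisson demand. We expect it to be asymptotic to $8\sigma^2$ for negative binomial demand with fixed $b$, but we have not shown this. Second, Theorem 1 does not identify the coefficient of the cube-root term. Third, our proofs rely on the identities (2), so beta-binomial and mixed binomial demands need other arguments.

Lastly, the moments here are exact. The polynomials in Lemma 1 remain dual feasible when the moments change. So if $\omega<\gamma$, zero regret persists for all feasible moment vectors in a neighborhood of the true one. The size of this neighborhood, and the amount of data needed to reach it, are left for future research.

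## References

Baik, J., Kriecherbauer, T., McLaughlin, K. T.-R., & Miller, P. D. (2007). *Discrete orthogonal polynomials: Asymptotics and applications*. Princeton: Princeton University Press.

Benjamini, I., Gurel-Gurevich, O., & Peled, R. (2012). On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

Brady, Z. E. (2017). *Sieves and iteration rules*. Ph.D. thesis, Stanford University.

Cristi, A., Russo, M., & Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

Curto, R. E., & Fialkow, L. A. (1991). Recursiveness, positivity, and truncated moment problems. *Houston Journal of Mathematics*, *17*(4), 603–635.

Gallego, G., & Moon, I. (1993). The distribution free newsboy problem: Review and extensions. *Journal of the Operational Research Society*, *44*(8), 825–834.

Katz, L. (1965). Unified treatment of a broad class of discrete probability distributions. In G. P. Patil (Ed.), *Classical and contagious discrete distributions* (pp. 175–182). Calcutta: Statistical Publishing Society.

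Krein, M. G., & Nudelman, A. A. (1977). *The Markov moment problem and extremal problems*. Providence: American Mathematical Society.

Landau, L. J. (2000). Bessel functions: Monotonicity and bounds. *Journal of the London Mathematical Society*, *61*(1), 197–215.

Ninh, A., Hu, H., & Allen, D. (2019). Robust newsvendor problems: Effect of discrete demands. *Annals of Operations Research*, *275*, 607–621.

Olver, F. W. J., Lozier, D. W., Boisvert, R. F., & Clark, C. W. (Eds.). (2010). *NIST handbook of mathematical functions*. Cambridge: Cambridge University Press.

Peled, R., Yadin, A., & Yehudayoff, A. (2011). The maximal probability that $k$-wise independent bits are all 1. *Random Structures & Algorithms*, *38*(4), 502–525.

Perakis, G., & Roels, G. (2008). Regret in the newsvendor model with partial information. *Operations Research*, *56*(1), 188–203.

Prékopa, A. (1990). The discrete moment problem and linear programming. *Discrete Applied Mathematics*, *27*(3), 235–254.

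Scarf, H. (1958). A min-max solution of an inventory problem. In *Studies in the mathematical theory of inventory and production*. Stanford: Stanford University Press.

Selberg, A. (1991). Lectures on sieves. In *Collected papers* (Vol. II). Berlin: Springer.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). Providence: American Mathematical Society.
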